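\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Secret Sharing by Public Discussion and Secure Deletion: Threshold Capacity from Fractional Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Terminals observe the components of a discrete memoryless source, talk over a public channel, store one share each, and delete everything else. We determine the largest rate of a secret that, given the public transcript, any $k$ shares reveal and any $k-1$ shares conceal. With or without a dealer, this capacity is the minimum over fractional partitions of a ratio of two gaps in fractional subadditivity: that of the entropy of the source and that of the rank function of a uniform matroid. One round of communication achieves it, and a strong converse holds for interactive protocols with shares of any size. The case $k=1$ is the secret key capacity of Csisz\'ar and Narayan (2004). The numerators are the $(\mathcal{F},\gamma)$-mutual informations of Jakhar \emph{et al.} (2025). We show that each of them with rational weights is, up to a positive factor, exactly the capacity that the source adds to a suitable larger network. When there is a dealer, we also prove that threshold structures are the only access structures whose capacity is a non-decreasing function of these quantities. The proof uses a description of all linear entropy expressions that are monotone under local operations and public discussion. As special cases, the smallest $(\mathcal{F},\gamma)$-mutual information, the normalized gaps in Han's inequality for exchangeable sources, and the edge expansion of a graph of even order are identified as capacities.
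\end{abstract}

\section{Introduction}
Fractional subadditivity bounds the joint entropy of $n$ random variables by a weighted sum of the entropies of subfamilies, provided the weights form a fractional partition~\cite{MadimanT10}. Jakhar, Kurri, Chillara, and Prabhakaran~\cite{JakharKCP25} determined when equality holds and proposed the gap as a measure of multivariate dependence, the $(\mathcal{F},\gamma)$-mutual information. A conditional version is studied in~\cite{JakharKCP26}. The operational support given for this large family of measures is a single number derived from it. A suitably normalized minimum is the secret key capacity of Csisz\'ar and Narayan~\cite{CsiszarN04}. That minimum, however, is always attained at an ordinary partition~\cite{ChanZ10}. What, then, do the other gaps measure?

We show that they measure the ability of a source to produce \emph{threshold secret sharing}~\cite{Shamir79,Blakley79}. In our model the terminals communicate in public and compute shares, after which they delete their observations and private randomness. The adversary hears the discussion and later obtains the shares of an unqualified set of terminals. Deletion is a familiar assumption in threshold cryptography~\cite{HerzbergJKY95}, and it is one of the free operations in the theory of secret correlations~\cite{CerfMS02}. We prove the following for finite-alphabet memoryless sources.
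\begin{itemize}[leftmargin=*]
\item We give a single-letter formula for the capacity at every threshold, with or without a dealer and with any set of helpers, together with a strong converse (Theorem~\ref{thm:capacity}).
\item We show that, when there is a dealer, no other access structure has a formula of this kind. Its capacity is not even a non-decreasing function of the $(\mathcal{F},\gamma)$-mutual informations (Theorem~\ref{thm:only}).
\item We evaluate the formula in several cases (Corollaries~\ref{cor:positive}--\ref{cor:graph}). The minimum of the $(\mathcal{F},\gamma)$-mutual informations, with no normalization, is the capacity at the largest threshold. For a network of pairwise keys, the capacity at threshold $n/2$ is the edge expansion of the network.
\item We realize each individual $(\mathcal{F},\gamma)$-mutual information with rational weights, up to scale, as a marginal capacity. Every additive marginal capacity has this form (Theorem~\ref{thm:marginal}).
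\item We find all secrecy monotones that are linear in the subset entropies, for any number of terminals (Theorem~\ref{thm:monotones}).
\end{itemize}

The closest earlier result is the multiterminal key agreement theorem~\cite{CsiszarN04}, which extends the two-terminal results of~\cite{Maurer93,AhlswedeC93}. It is our case $k=1$, and a strong converse for it is due to Tyagi and Narayan~\cite{TyagiN13}. Csisz\'ar and Narayan~\cite{CsiszarN10} also studied keys that coalitions recover jointly. They found the capacity when only the eavesdropper must be kept ignorant, and gave an upper bound when parts of coalitions must be kept ignorant too. Secret sharing over noisy channels and from correlated Gaussian sources is treated in~\cite{ZouLLS15,RanaCK22}. In~\cite{CsiszarN10,ZouLLS15,RanaCK22}, a participant retains its whole observation. That is a different problem from ours, and we do not solve it (see Remark~\ref{rem:deletion}).

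\section{Preliminaries}
\textit{Notation}: Throughout, $n\geq2$, $[1:n]=\{1,\dots,n\}$, and $\mathcal{B}$ is the family of nonempty proper subsets of $[1:n]$. We write $S^\cc$ for the complement of $S$, $S+i$ for $S\cup\{i\}$, and $s(S)$ for $\sum_{i\in S}s_i$. Random variables take finitely many values, and logarithms have base $2$. A \emph{source} is a tuple $X=(X_1,\dots,X_n)$, with entropy function $h_X(S)=H(X_S)$. In the source $X\otimes Z$, terminal $i$ observes $(X_i,Z_i)$, with $X$ and $Z$ independent. The product of $N$ independent copies of $X$ is $X^N$.

\begin{definition}[Fractional Partition and Gap]
A fractional partition is a map $\gamma:\mathcal{B}\to[0,\infty)$ with $\sum_{S\ni i}\gamma(S)=1$ for each $i$. These maps form a polytope $\Pi_n$. The support of $\gamma$ is denoted by $\mathcal{F}$, and its weight is $w(\gamma)=\sum_S\gamma(S)$. For a set function $f$ with $f(\emptyset)=0$, let
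\begin{align}
\Gap(f,\gamma)=\sum_{S\in\mathcal{B}}\gamma(S)f(S)-f([1:n]).
\end{align}
The $(\mathcal{F},\gamma)$-mutual information~\cite{JakharKCP25} of a source $X$ is $\MI_\gamma(X)=\Gap(h_X,\gamma)$.
\end{definition}

The gap is linear in $f$ and vanishes on modular functions, that is, on functions $S\mapsto s(S)$. From $\sum_S\gamma(S)|S|=n$ we get
\begin{align}\label{eq:weight}
\frac{n}{n-1}\leq w(\gamma)\leq n.
\end{align}
Recall that $f$ is submodular if and only if the differences
\begin{align*}
\Delta_{ij|T}f=f(T+i)+f(T+j)-f(T)-f(T+i+j)
\end{align*}
are non-negative for all $T$ and all distinct $i,j\notin T$. Entropy functions are submodular.

\begin{theorem}[\cite{MadimanT10,JakharKCP25}]\label{thm:known}
Let $f$ be submodular with $f(\emptyset)=0$, and let $\gamma\in\Pi_n$. Then $\Gap(f,\gamma)\geq0$. Equality holds if and only if $f$ becomes modular once indices lying in exactly the same members of $\mathcal{F}$ are merged.
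\end{theorem}

We need the following form of the Bondareva--Shapley theorem~\cite{Shapley67}. Appendix~\ref{app:lp} derives it.

\begin{lemma}\label{lem:lp}
Let $h$ and $u$ be submodular with $h(\emptyset)=u(\emptyset)=0$, and suppose that $u$ is not modular. The minimum of $\Gap(h,\gamma)/\Gap(u,\gamma)$ over $\gamma\in\Pi_n$ with $\Gap(u,\gamma)>0$ is attained at a vertex of $\Pi_n$. It equals the largest $R$ for which some $s\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:lp}
\begin{aligned}
s(S)+R\,u(S)&\leq h(S),\quad S\in\mathcal{B},\\
s([1:n])+R\,u([1:n])&=h([1:n]).
\end{aligned}
\end{equation}
\end{lemma}

\begin{definition}[Protocol]
In a protocol of blocklength $N$, terminal $i$ starts with $V_i=(X_i^N,W_i)$, where the private random variables $W_1,\dots,W_n$ and $X^N$ are mutually independent. The transcript is $M=(M_1,\dots,M_r)$, with $r$ arbitrary. The message $M_t$ is sent by a prescribed terminal $i(t)$ and is a function of $V_{i(t)}$ and $M^{t-1}=(M_1,\dots,M_{t-1})$. At the end, terminal $i$ keeps only a function $Y_i$ of $(V_i,M)$.
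\end{definition}

An \emph{access structure} on a set $P$ of participants is a nonempty family $\Gamma$ of nonempty subsets of $P$ that is closed under taking supersets. Its members are \emph{qualified}, and the other subsets of $P$ are \emph{unqualified}.

\begin{definition}[Secret Sharing Capacity]\label{def:capacity}
A scheme for $\Gamma$ consists of a protocol, a secret $K\in\{0,1\}^\ell$ that is a function of $V_{[1:n]}$, and a decoder $\hat K_Q(Y_Q,M)$ for each minimal qualified set $Q$. In the dealer model, $P=[2:n]$ and $K=Y_1$. In the dealer-free model, $P=[1:n]$. The error of the scheme is
\begin{align}
&\Pr[\hat K_Q\neq K\text{ for some }Q]\nonumber\\
&\qquad+\sum_U d_{\mathrm{TV}}\big(p_{KY_UM},\,p_{\mathrm{unif}}\times p_{Y_UM}\big),\label{eq:error}
\end{align}
where $U$ runs over the maximal unqualified sets. Let $\ell_\Gamma(N,\varepsilon)$ be the supremum of $\ell$ over schemes of blocklength $N$ and error at most $\varepsilon$. The capacity is
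\begin{align*}
C_\Gamma(X)=\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\ell_\Gamma(N,\varepsilon)/N.
\end{align*}
\end{definition}

The sizes of the shares and messages are unrestricted. A dealer who wants to share a secret of its own choice can publish the bitwise sum of that secret and $K$.

\section{Threshold Capacity from Fractional Subadditivity}\label{sec:main}
Fix a set $A\subseteq[1:n]$ and an integer $k$ with $1\leq k<|A|$. In the dealer model we require $1\in A$. The corresponding \emph{threshold structure} is
\begin{align*}
\Gamma_{A,k}=\{S\subseteq P:|S\cap A|\geq k\}.
\end{align*}
Terminals outside $A$ are helpers. They take part in the discussion but need no share. Let
\begin{align*}
u_{A,k}(S)=\min\{|S\cap A|,k\}.
\end{align*}
This is the rank function of a uniform matroid on $A$, with the helpers as loops. It is submodular, and it is not modular because $k<|A|$.

\begin{theorem}\label{thm:capacity}
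Let $X$ be a source, let $\Gamma=\Gamma_{A,k}$, and put
\begin{align}\label{eq:capacity}
C_{A,k}(X)=\min_{\substack{\gamma\in\Pi_n:\\ \Gap(u_{A,k},\gamma)>0}}\frac{\MI_\gamma(X)}{\Gap(u_{A,k},\gamma)}.
\end{align}
In both models, for every fixed $\varepsilon\in(0,1)$,
\begin{align}
\ell_\Gamma(N,\varepsilon)=N\,C_{A,k}(X)+O(\sqrt N).
\end{align}
In particular, $C_\Gamma(X)=C_{A,k}(X)$. The lower bound is achieved by deterministic schemes in which each terminal sends one message that depends only on its own observation.
\end{theorem}

Thus the capacity does not depend on which member of $A$ is the dealer, or on whether there is one. We abbreviate $C_{[1:n],k}$ to $C_k$. For $A=[1:n]$ and $k=1$, the denominator in \eqref{eq:capacity} is $w(\gamma)-1$, and we recover the secret key capacity in the form given in~\cite[Proposition~1]{JakharKCP25}.

\begin{remark}\label{rem:idea}
By Lemma~\ref{lem:lp}, the capacity is the largest $R$ for which there is one vector $s$ such that $s+R\one_Q$ lies in the dominant face of the Slepian--Wolf region~\cite{SlepianW73} for every $k$-set $Q\subseteq A$. This suggests the scheme. Terminal $i$ publishes a hash of rate $s_i$, and each member of $A$ computes a second, private hash of rate $R$. Given the transcript, any $k$ private hashes determine the entire source, while $k-1$ of them leave entropy of rate $R$ for privacy amplification~\cite{BennettBCM95}.

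For the converse, consider a scheme with no error and let $g(S)=H(Y_S|M)$. The strong submodularity inequalities of secret sharing~\cite{Csirmaz97} imply that $g-\ell u_{A,k}$ is submodular, however large the shares are. Hence $\Gap(g,\gamma)\geq\ell\Gap(u_{A,k},\gamma)$. On the other hand, the gap cannot grow under public discussion~\cite{CsiszarN08} or local processing~\cite{JakharKCP25}. Appendix~\ref{app:capacity} carries out these steps for information densities in place of their means, as was done for secret keys in~\cite{TyagiN13}. This gives the bound for every $\varepsilon<1$.
\end{remark}

\begin{example}[A common bit]\label{ex:common}
Let all terminals observe the same uniform bit. Giving equal weight to all $k$-sets shows that $C_k\leq(n/k-1)/(n-k)=1/k$. Shamir's scheme attains this rate when the common bits are used as the $k$ coefficients of its polynomial.
\end{example}

\begin{example}[A parity check]
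Let $X$ be uniform on the binary vectors of even weight. Then $h_X=u_{[1:n],n-1}$, so $C_{n-1}=1$. The partition into singletons gives $C_1\leq1/(n-1)$. Agreeing on a common key first and then proceeding as in Example~\ref{ex:common} therefore achieves a rate of at most $1/(n-1)^2$.
\end{example}

\begin{remark}\label{rem:deletion}
Privacy in \eqref{eq:error} concerns the stored shares and the transcript. It gives no protection against a terminal that is corrupted before it deletes its observation. For $k\geq2$ the distinction matters: in Example~\ref{ex:common}, such a terminal would know the whole polynomial. For the problem in which terminals retain $V_i$, the value \eqref{eq:capacity} is only an upper bound.
\end{remark}

Our second result shows that Theorem~\ref{thm:capacity} covers every access structure for which a formula of this type exists in the dealer model.

\begin{theorem}\label{thm:only}
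In the dealer model, the following are equivalent for an access structure $\Gamma$ on $[2:n]$.
\begin{enumerate}[leftmargin=*]
\item $\Gamma=\Gamma_{A,k}$ for some $A$ and $k$.
\item There is a function $\theta:\Pi_n\to[0,\infty)$ such that, for every source $X$,
\[
C_\Gamma(X)=\inf_{\gamma:\,\theta(\gamma)>0}\MI_\gamma(X)/\theta(\gamma).
\]
\item If two sources satisfy $\MI_\gamma(X)\geq\MI_\gamma(X')$ for all $\gamma\in\Pi_n$, then $C_\Gamma(X)\geq C_\Gamma(X')$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:only}, does not require knowing the optimal schemes for $\Gamma$. It starts from a source that nearly minimizes a suitable secrecy monotone per secret bit. It then constructs a second source on which every $\MI_\gamma$ is at least as large, while the monotone is too small to support the same rate. We leave open whether the capacity of a non-threshold structure can be some other function of the subset entropies.

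\section{Implications for Particular Thresholds and Sources}
The four corollaries below are proved in Appendix~\ref{app:corollaries}.

\subsection{Implications for General Sources}
The equality condition in Theorem~\ref{thm:known} tells us when the capacity vanishes. The answer is the same at every threshold.

\begin{corollary}\label{cor:positive}
$C_{A,k}(X)=0$ if and only if there is a set $S$ such that both $S$ and $S^\cc$ meet $A$ and $X_S$ is independent of $X_{S^\cc}$.
\end{corollary}

The maximum of $\MI_\gamma$ over all fractional partitions is the total correlation~\cite{JakharKCP25}. The minimum turns out to be the rate at which a dealer can share a secret that only all the other terminals together can recover.

\begin{corollary}\label{cor:top}
For every source $X$,
\begin{align}
C_{n-1}(X)&=\min_{\gamma\in\Pi_n}\MI_\gamma(X)\nonumber\\
&=\min_{\mathcal{P}}\frac{H(X)-\sum_{B\in\mathcal{P}}H(X_B|X_{B^\cc})}{|\mathcal{P}|-1},\label{eq:dtc}
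\end{align}
where $\mathcal{P}$ runs over the partitions of $[1:n]$ into at least two parts.
\end{corollary}

The numerator in \eqref{eq:dtc} is the dual total correlation of the parts. The partition formula for $C_1$ in~\cite{ChanZ10} has the same shape, with total correlation in its place. So these two classical measures govern the two extreme thresholds.

\subsection{Implications for Exchangeable Sources}
\begin{corollary}\label{cor:han}
Suppose that $H(X_S)=H_{|S|}$ depends only on $|S|$, as it does for an exchangeable source. Then, for $1\leq k<n$,
\begin{align}
C_k(X)=\frac{1}{n-k}\left(\frac nk H_k-H_n\right).
\end{align}
\end{corollary}
The expression in parentheses is the gap in Han's inequality for $k$-sets~\cite{Han78}.

\subsection{Implications for Networks of Pairwise Keys}
Let $G$ be a loopless multigraph on $[1:n]$. Place an independent uniform bit on each edge, and let each terminal observe the bits on its incident edges. The secret key capacity of this source is given by fractional packing of spanning trees~\cite{NitinawaratYBNR10}. A different graph parameter appears at the middle threshold.

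\begin{corollary}\label{cor:graph}
Let $n$ be even, and let $e(S)$ be the number of edges of $G$ between $S$ and $S^\cc$. Then
\begin{align}
C_{n/2}(X)=\min_{0<|S|\leq n/2}\frac{e(S)}{|S|}.
\end{align}
\end{corollary}
The right side is the edge expansion of $G$. Computing the capacity from $G$ is therefore NP-hard~\cite{Mohar89}.

\section{Applications}
\subsection{An Operational Meaning for Each Mutual Information}
Formula \eqref{eq:capacity} involves all the $(\mathcal{F},\gamma)$-mutual informations at once. To isolate one of them, we place the $n$ terminals in a network of $n'\geq n$ terminals that already share many copies of a background source $Z$. We then ask how much capacity $X$ adds. Here $X_i$ is taken to be constant for $i>n$. For fixed $n'$, $A$, $k$, and $Z$, the \emph{marginal capacity} of $X$ is
\begin{align}\label{eq:marginal}
D(X)=\lim_{L\to\infty}\big[C_{A,k}(X\otimes Z^L)-C_{A,k}(Z^L)\big].
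\end{align}

\begin{theorem}\label{thm:marginal}
For each $X$, the difference in \eqref{eq:marginal} is constant for all large $L$. Moreover, the following hold.
\begin{enumerate}[leftmargin=*]
\item For every rational $\gamma\in\Pi_n$ there are $n'$, $k$, and $Z$ such that, with $A=[1:n']$,
\begin{align}
D(X)=\frac{\MI_\gamma(X)}{k\,(w(\gamma)-1)}\quad\text{for every source }X.
\end{align}
\item For any $n'$, $A$, $k$, and $Z$, the function $D$ is the minimum of finitely many functions $c\MI_\gamma$ with $c\geq0$ and $\gamma\in\Pi_n$ rational. If $D(X\otimes X')=D(X)+D(X')$ for all sources, then $D$ equals one of these functions.
\end{enumerate}
\end{theorem}

Up to positive factors, then, the rational $(\mathcal{F},\gamma)$-mutual informations are exactly the nonzero additive marginal capacities. Appendix~\ref{app:marginal} contains the proof.

\subsection{Linear Secrecy Monotones}
Let $\Phi(f)=\sum_{S\neq\emptyset}c_Sf(S)$. Following~\cite{CerfMS02}, we call $\Phi$ a \emph{secrecy monotone} if $\Phi(g)\leq\Phi(h_X)$ for every source $X$ and every protocol of blocklength one, where $g(S)=H(Y_S|M)$. Applying this to $X^N$ gives $\Phi(g)\leq N\Phi(h_X)$ at blocklength $N$. Since the terminals may delete everything, a monotone is non-negative on entropy functions.

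\begin{theorem}\label{thm:monotones}
$\Phi$ is a secrecy monotone if and only if, for every $i$ and every access structure $\mathcal{U}$ on $[1:n]\setminus\{i\}$,
\begin{align}\label{eq:cone}
\sum_{S\ni i}c_S=0,\qquad\sum_{S\in\mathcal{U}}c_S\geq0,\qquad\sum_{S\in\mathcal{U}}c_{S+i}\leq0.
\end{align}
\end{theorem}

Cerf, Massar, and Schneider~\cite{CerfMS02} showed that total correlation and dual total correlation are monotones, and determined which combinations of the two are monotones for three parties. Alhejji and Smith~\cite{AlhejjiS18} characterized the linear entropy formulas that are monotone under local quantum operations alone. The first and third conditions in \eqref{eq:cone} are the classical counterpart of their result, and the second accounts for public discussion. See Appendix~\ref{app:monotones} for the proof.

\begin{remark}\label{rem:phi}
Every $\Gap(\cdot,\gamma)$ satisfies \eqref{eq:cone}. The conditions force $c_S\geq0$ when $|S|\in\{1,n-1\}$, so for $n\leq3$ every monotone is a non-negative multiple of a gap. For $n\geq4$ there are others. Put $\lambda_f(B)=f(B)+f(B^\cc)-f([1:n])$ and, for $2\leq|B|\leq n-2$,
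\begin{align}\label{eq:phi}
\Phi_B(f)=\sum_{j=1}^n\lambda_f(\{j\})-\lambda_f(B).
\end{align}
The coefficients of $\Phi_B$ are $1$ on singletons and their complements, $-1$ on $B$ and $B^\cc$, and $1-n$ on $[1:n]$. The first condition in \eqref{eq:cone} follows. Each $\mathcal{U}$ contains $\{i\}^\cc$ and at most one of $B$ and $B^\cc$, which gives the second. The third sum contains the term $1-n$ and at most $n-1$ positive terms, each equal to $1$. Hence $\Phi_B$ is a monotone. These are the monotones used to prove Theorem~\ref{thm:only}.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}
For any set function $f$, linear programming duality gives
\begin{align*}
&\max\{s([1:n]):s(S)\leq f(S)\text{ for all }S\in\mathcal{B}\}\\
&\qquad=\min_{\gamma\in\Pi_n}\sum_S\gamma(S)f(S).
\end{align*}
Lowering a coordinate of $s$ preserves feasibility. Taking $f=h-Ru$, we see that \eqref{eq:lp} has a solution if and only if
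\begin{align*}
\Gap(h,\gamma)\geq R\Gap(u,\gamma)\quad\text{for all }\gamma\in\Pi_n.
\end{align*}
Both sides are affine in $\gamma$, so it is equivalent to impose this only at the vertices. By Theorem~\ref{thm:known}, both gaps are non-negative, and so the condition is automatic when $\Gap(u,\gamma)=0$. The same theorem shows that $\Gap(u,\gamma)>0$ for the partition into singletons. The lemma follows.

\section{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
Write $u=u_{A,k}$ and $C=C_{A,k}(X)$. No minimal qualified set contains a helper, so making the helpers' outputs constant does not increase the error. We assume that they are constant. Then \eqref{eq:error} asks for recovery from the $k$-subsets of $A\cap P$ and for privacy against its $(k-1)$-subsets.

\subsection{Achievability}
Take $s$ as in \eqref{eq:lp}, with $h=h_X$ and $R=C$. Since $u(\{i\}^\cc)=u([1:n])=k$, we have $s_i\geq H(X_i|X_{\{i\}^\cc})\geq0$. If $Q\subseteq A$ is a $k$-set and $B\subseteq[1:n]$, then $|Q\setminus B|\leq u(B^\cc)$, and so
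\begin{align}
s(B)+C|B\cap Q|&=H(X)-s(B^\cc)-C|Q\setminus B|\nonumber\\
&\geq H(X_B|X_{B^\cc}).\label{eq:sw}
\end{align}

Let $\delta\geq1$. Call a realization $x$ of $X^N$ \emph{typical} if $|{-\log p(x_S)}-NH(X_S)|\leq\delta$ for all $S$. Choose the following functions uniformly and independently at random. For each $i$, let $M_i$ map $X_i^N$ to $\lceil Ns_i+3\delta\rceil$ bits. For each $i\in A$, let $J_i$ map $X_i^N$ to $\lceil NC\rceil$ bits. The transcript is $M=(M_1,\dots,M_n)$, and each participant $i\in A\cap P$ keeps $Y_i=J_i$.

\emph{Recovery.} For each $k$-set $Q\subseteq A$, including those that contain the dealer, consider the decoder that looks for a unique typical $x$ consistent with $(M,J_Q)$. Fix a typical $x$ and a nonempty $B$. At most $2^{NH(X_B|X_{B^\cc})+2\delta}$ typical realizations differ from $x$ at exactly the terminals in $B$. Each has the same value of $(M,J_Q)$ as $x$ with probability at most $2^{-N(s(B)+C|B\cap Q|)-3\delta}$.

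Let $\mathcal{T}$ be the set of typical realizations that all these decoders recover correctly. By \eqref{eq:sw} and a union bound over $B$ and $Q$, we can fix the functions so that
\begin{align}\label{eq:beta}
\beta:=\Pr[X^N\notin\mathcal{T}]\leq\Pr[X^N\text{ not typical}]+4^n2^{-\delta}.
\end{align}

\emph{Privacy.} Let $G=J_1$ in the dealer model and $G=X^N$ in the dealer-free model. Put $K=\varphi(G)$, where $\varphi$ is a uniformly random function with values in $\{0,1\}^\ell$ and
\begin{align*}
\ell=\lfloor NC-(5n+2)\delta\rfloor.
\end{align*}
(If this number is negative, use the empty secret.) When $X^N\in\mathcal{T}$, every qualified set recovers $X^N$ and hence $K$.

Fix a $(k-1)$-set $U\subseteq A\cap P$ and let $E=(M,J_U)$. The range $\mathcal{E}$ of $E$ satisfies
\begin{align*}
\log|\mathcal{E}|&\leq Ns([1:n])+(k-1)NC+5n\delta\\
&=N(H(X)-C)+5n\delta.
\end{align*}
Write $p'(\cdot)$ for the probability of an event intersected with $\{X^N\in\mathcal{T}\}$. On $\mathcal{T}$, the pair $(G,E)$ determines $X^N$. In the dealer model this holds because $U+1$ is a $k$-subset of $A$. Hence $p'(g,e)\leq2^{-NH(X)+\delta}$ for all $g,e$.

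Over the choice of $\varphi$, the number $p'(K=\kappa,E=e)$ has mean $2^{-\ell}p'(e)$ and variance at most $2^{-\ell}\sum_gp'(g,e)^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
&\mathbb{E}_\varphi\sum_{\kappa,e}\big|p'(K=\kappa,E=e)-2^{-\ell}p'(e)\big|\\
&\qquad\leq\Big(2^\ell|\mathcal{E}|\sum_{g,e}p'(g,e)^2\Big)^{1/2}\leq2^{-\delta/2}.
\end{align*}
The term of $U$ in \eqref{eq:error} therefore has expectation at most $\beta+2^{-\delta/2}$. Some $\varphi$ gives total error at most $\beta+2^n(\beta+2^{-\delta/2})$.

Now take $\delta=c\sqrt N$. By Chebyshev's inequality, the probability that $X^N$ is not typical is $O(c^{-2})$, uniformly in $N$. In view of \eqref{eq:beta}, the error is at most $\varepsilon$ when the constant $c$ is large enough. Thus $\ell_\Gamma(N,\varepsilon)\geq NC-O(\sqrt N)$.

\subsection{Converse}
Fix $\gamma$ attaining the minimum in \eqref{eq:capacity}, and consider any scheme with error at most $\varepsilon$. For random variables $G,G'$, let $\imath(G|G')=-\log p_{G|G'}(G|G')$. These random variables are non-negative and obey the chain rule pointwise.

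Call a real random variable $\xi$ \emph{admissible} if $\mathbb{E}\,2^{-\xi}\leq1$. Markov's inequality then gives $\Pr[\xi<-\delta]\leq2^{-\delta}$. Summing over the support shows that all variables of the forms
\begin{align}\label{eq:admissible}
\imath(G|G')-\imath(G|G',G'')\quad\text{and}\quad\ell-\imath(K|G')
\end{align}
are admissible. Define the random set functions
\begin{align*}
f_0(S)&=\imath(X_S^N),&f_1(S)&=\imath(V_S),\\
f_2(S)&=\imath(V_S|M),&f_3(S)&=\imath(Y_S|M),\\
f_4(S)&=\imath(Y_S|K,M),&f_5(S)&=\imath(K|Y_S,M).
\end{align*}
The difference $f_1-f_0$ is modular, so $f_0$ and $f_1$ have the same gap.

\emph{Step 1: Public discussion.} By the chain rule,
\begin{align*}
f_1(S)-f_2(S)&=\imath(M)-\imath(M|V_S)\\
&=\sum_{t:\,i(t)\in S}\imath(M_t|M^{t-1})+\xi_S,
\end{align*}
where
\begin{align*}
\xi_S=\sum_{t:\,i(t)\notin S}\big[\imath(M_t|M^{t-1})-\imath(M_t|M^{t-1},V_S)\big].
\end{align*}
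Here we used that $(M^{t-1},V_S)$ determines $M_t$ when $i(t)\in S$. The sum over $i(t)\in S$ is a modular function of $S$, and $\xi_{[1:n]}=0$. Hence
\begin{align}\label{eq:step1}
\Gap(f_1,\gamma)-\Gap(f_2,\gamma)=\sum_S\gamma(S)\xi_S.
\end{align}
The variable $2^{-\xi_S}$ is a product of the factors $p(M_t|M^{t-1})/p(M_t|M^{t-1},V_S)$. Each factor has conditional mean at most $1$ given $(M^{t-1},V_S)$. So $\xi_S$ is admissible, whatever the number of rounds.

\emph{Step 2: Deletion.} Replace $V_i$ by $Y_i$ for $i=1,\dots,n$ in turn. Let $\tilde V$ be the tuple just before the $i$th replacement. Since $Y_i$ is a function of $(V_i,M)$, this replacement lowers $\imath(\tilde V_S|M)$ by $\imath(V_i|Y_i,\tilde V_{S\setminus\{i\}},M)$ when $i\in S$, and leaves it unchanged otherwise. Using $\sum_{S\ni i}\gamma(S)=1$, we get
\begin{align}\label{eq:step2}
\Gap(f_2,\gamma)-\Gap(f_3,\gamma)=\sum_{i}\sum_{S\ni i}\gamma(S)\xi_{i,S},
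\end{align}
where
\begin{align*}
\xi_{i,S}=\imath(V_i|Y_i,\tilde V_{S\setminus\{i\}},M)-\imath(V_i|Y_i,\tilde V_{\{i\}^\cc},M).
\end{align*}
Each $\xi_{i,S}$ is admissible by \eqref{eq:admissible}.

\emph{Step 3: A good event.} Let $\delta>0$, and let $\mathcal{G}$ be the event that the following all hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item All the variables $\xi_S$, $\xi_{i,S}$, $\Delta_{ij|T}f_3$, $\Delta_{ij|T}f_4$, and $\ell-f_5(S)$ are at least $-\delta$.
\item $f_5(Q)\leq\delta$ for every $k$-set $Q\subseteq A\cap P$.
\item $f_5(U)\geq\ell-\delta$ for every $(k-1)$-set $U\subseteq A\cap P$.
\end{enumerate}
The variables in (a) are admissible. For (b), conditioning on $(Y_Q,M)$ gives $\Pr[\hat K_Q=K,\ f_5(Q)>\delta]\leq2^{-\delta}$. For (c), given any value of $(Y_U,M)$, at most $2^{\ell-\delta}$ secrets have conditional probability above $2^{\delta-\ell}$. The set of such outcomes has measure at most $2^{-\delta}$ under $p_{\mathrm{unif}}\times p_{Y_UM}$. So $\Pr[f_5(U)<\ell-\delta]$ exceeds the term of $U$ in \eqref{eq:error} by at most $2^{-\delta}$.

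Altogether, $\Pr[\mathcal{G}^\cc]\leq\varepsilon+a_n2^{-\delta}$, where $a_n$ depends only on $n$. Fix $\delta$, depending only on $n$ and $\varepsilon$, so that $\Pr[\mathcal{G}]\geq(1-\varepsilon)/2$.

\emph{Step 4: The shares.} We claim that on $\mathcal{G}$,
\begin{align}\label{eq:local}
\Delta_{ij|T}f_3\geq\ell\,\Delta_{ij|T}u-5\delta
\end{align}
for all $T$ and all distinct $i,j\notin T$. We have $\Delta_{ij|T}u=1$ if $i,j\in A$ and $|T\cap A|=k-1$, and $\Delta_{ij|T}u=0$ otherwise. In the latter case \eqref{eq:local} follows from (a). In the former case we use the identity
\begin{align}\label{eq:identity}
f_3(S)=f_4(S)+f_5(\emptyset)-f_5(S),
\end{align}
and the fact that $f_5(S)=f_5(S\cap A)$.

Suppose first that there is no dealer, or that $1\notin T$. Then $f_5(T)\geq\ell-\delta$ by (c). Both $f_5(T+i)$ and $f_5(T+j)$ are at most $\delta$, either by (b) or because the added terminal is the dealer, in which case the value is $0$. Also $f_5(T+i+j)\geq0$. By \eqref{eq:identity} and (a),
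\begin{align*}
\Delta_{ij|T}f_3=\Delta_{ij|T}f_4-\Delta_{ij|T}f_5\geq\ell-4\delta.
\end{align*}

Suppose next that the dealer lies in $T$, and put $T'=T\setminus\{1\}$. Since $Y_1=K$, we have $f_3(S+1)=f_4(S)+f_5(\emptyset)$. Together with \eqref{eq:identity}, this gives
\begin{align*}
\Delta_{ij|T}f_3&=\Delta_{ij|T'}f_4=\Delta_{ij|T'}f_3+\Delta_{ij|T'}f_5\\
&\geq-\delta+2(\ell-\delta)-(\ell+\delta)-\delta=\ell-5\delta.
\end{align*}
We used (c) for $T'+i$ and $T'+j$, (a) for $T'$, and (b) for $T'+i+j$. This proves \eqref{eq:local}.

\emph{Step 5: Conclusion.} On set functions that vanish at $\emptyset$, the linear form $\Gap(\cdot,\gamma)$ is non-negative whenever all the forms $\Delta_{ij|T}$ are, by Theorem~\ref{thm:known}. By Farkas' lemma it is a non-negative combination of them, with coefficients depending only on $\gamma$. Taking this combination of \eqref{eq:local}, and then using \eqref{eq:step1}, \eqref{eq:step2}, and (a), we find that on $\mathcal{G}$,
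\begin{align*}
\Gap(f_0,\gamma)\geq\ell\Gap(u,\gamma)-b_\gamma\delta,
\end{align*}
where $b_\gamma$ depends only on $\gamma$.

The left side is a sum of $N$ independent and identically distributed terms with mean $\MI_\gamma(X)$ and some finite variance $\sigma^2$. By Chebyshev's inequality, it exceeds $N\MI_\gamma(X)+2\sigma\sqrt{N/(1-\varepsilon)}$ with probability at most $(1-\varepsilon)/4$. This is less than $\Pr[\mathcal{G}]$. Therefore
\begin{align*}
\ell\Gap(u,\gamma)\leq N\MI_\gamma(X)+2\sigma\sqrt{\frac{N}{1-\varepsilon}}+b_\gamma\delta,
\end{align*}
and $\ell\leq NC+O(\sqrt N)$.

\section{Proof of Theorem~\ref{thm:only}}\label{app:only}
Theorem~\ref{thm:capacity} shows that 1) implies 2), and 2) plainly implies 3). We assume that $\Gamma$ is not a threshold structure and show that 3) fails. Every access structure on at most two participants is a threshold structure, so $n\geq4$.

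For a set function $f$, write $f(1|S)=f(S+1)-f(S)$ and
\begin{align*}
\adv(f)=\min_{U\text{ unqualified}}f(1|U)-\max_{Q\text{ qualified}}f(1|Q).
\end{align*}
This quantity is continuous and positively homogeneous in $f$. It does not change when a modular function is added to $f$.

\emph{Step 1: A lower bound on capacity.} For every source,
\begin{align}\label{eq:oneway}
C_\Gamma(X)\geq\adv(h_X).
\end{align}
This is the usual one-way scheme (cf.~\cite{AhlswedeC93,ZouLLS15}). Suppose $0<2\eta<\adv(h_X)$. The participants keep their observations. The dealer publishes a random bin index of $X_1^N$ of rate $\max_QH(X_1|X_Q)+\eta$, and takes as $K$ a second random bin index of rate $\adv(h_X)-2\eta$.

A random bin index of rate above $H(X_1|X_Q)$ determines $X_1^N$ from $X_Q^N$ with vanishing error~\cite{SlepianW73}. One of rate below $H(X_1|X_U)$ is asymptotically uniform and independent of $X_U^N$ in total variation~\cite[Theorem~1]{YassaeeAG14}. The second fact applies to the two indices taken together. Both facts hold in expectation over the binning, so one binning serves all $Q$ and $U$. This proves \eqref{eq:oneway}.

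\emph{Step 2: Two unequal participants.} Call a participant \emph{essential} if it belongs to a minimal qualified set. Whether a set is qualified depends only on its essential members. If $\Gamma$ were invariant under every transposition of two essential participants, it would be a threshold structure. Hence there are essential participants $i\neq j$, a set $S_0$ containing neither, and a set $S_1$ such that
\begin{equation}\label{eq:unequal}
\begin{aligned}
S_0+i&\in\Gamma,&\qquad S_0+j&\notin\Gamma,\\
S_1+j&\in\Gamma,&S_1&\notin\Gamma.
\end{aligned}
\end{equation}

There is an entropy function $h_0$ with $\adv(h_0)=1$ and $\lambda_{h_0}(\{i\})\leq1$. To see this, recall that a bit can be shared perfectly for any access structure~\cite{ItoSN87}. Give the dealer a uniform bit $K$, and share it among the participants other than $i$ so that exactly the members of $\Gamma$ avoiding $i$ recover it. If $\{i\}\in\Gamma$, give $K$ to $i$. Otherwise give $i$ an independent uniform bit $K'$, and use fresh randomness to share $K\oplus K'$ among the other participants for the structure $\{S:S+i\in\Gamma\}$. The result is a perfect scheme for $\Gamma$ in which $i$ holds one bit. Let $h_0$ be its entropy function.

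\emph{Step 3: An upper bound on capacity.} With $\Phi_B$ as in \eqref{eq:phi}, let
\begin{align*}
\Psi(f)=\lambda_f(\{i\})+\eta\sum_{2\leq|B|\leq n-2}\Phi_B(f),
\end{align*}
where $\eta\in(0,1]$ is now fixed so that $\Psi(h_0)\leq5/4$. By Remark~\ref{rem:phi}, each summand is a secrecy monotone. Let $\mu$ be the infimum of $\Psi(h)/\adv(h)$ over entropy functions $h$ with $\adv(h)>0$. Then $0\leq\mu\leq5/4$, and
\begin{align}\label{eq:mu}
\Psi(f)\geq\mu\adv(f)
\end{align}
for every entropy function $f$. Sums of entropy functions are entropy functions. By homogeneity and continuity, \eqref{eq:mu} therefore extends to their convex combinations, and in particular to $f(S)=H(Y_S|M)$.

In a scheme with error at most $\varepsilon$, Fano's inequality gives $H(K|Y_Q,M)\leq1+\varepsilon\ell$ for qualified $Q$. For unqualified $U$, the secret can be coupled to agree, with probability at least $1-\varepsilon$, with a uniform string independent of $(Y_U,M)$. Fano's inequality then gives $H(K|Y_U,M)\geq\ell-1-\varepsilon\ell$. Hence $N\Psi(h_X)\geq\mu((1-2\varepsilon)\ell-2)$. Provided $\mu>0$, which is verified in the next step, we obtain
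\begin{align}\label{eq:upper}
C_\Gamma(X)\leq\Psi(h_X)/\mu\quad\text{for every source }X.
\end{align}

\emph{Step 4: Raising the gaps and lowering the monotone.} Choose a source $X'$ whose entropy function $h$ satisfies $a:=\adv(h)>0$ and
\begin{align}\label{eq:near}
\Psi(h)<(\mu+\eta/4)\,a\leq3a/2.
\end{align}
Let $g(S)=h(S)-\sum_{l\in S}H(X'_l|X'_{\{l\}^\cc})$. The functions $g$ and $h$ differ by a modular function, so they have the same gaps and the same values of $\Psi$ and $\adv$. The function $g$ is submodular and satisfies $g(\{l\}^\cc)=g([1:n])$ for all $l$. It is therefore non-decreasing. Put
\begin{align*}
b_l=g(\{l\})=\lambda_h(\{l\}),\qquad\tau=g([1:n]),
\end{align*}
and define
\begin{align*}
\hat g(S)=\min\{b(S),\tau\}.
\end{align*}
Subadditivity and monotonicity give $g\leq\hat g$. Equality holds when $|S|\leq1$ or $|S|\geq n-1$. Writing $\rho=\max_S(\hat g(S)-g(S))$, we conclude that
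\begin{align}
\Gap(\hat g,\gamma)&\geq\MI_\gamma(X')\quad\text{for all }\gamma\in\Pi_n,\label{eq:hat1}\\
\Psi(\hat g)&\leq\Psi(h)-2\eta\rho,\label{eq:hat2}\\
\adv(\hat g)&\geq a-2\rho.\label{eq:hat3}
\end{align}
The factor $2$ in \eqref{eq:hat2} appears because $f(B)$ occurs in both $\Phi_B(f)$ and $\Phi_{B^\cc}(f)$.

For $S\subseteq[2:n]$, the value $\hat g(1|S)$ is a non-increasing, $1$-Lipschitz function of $b(S)$. So if $\adv(\hat g)>0$, then $b(Q)-b(U)\geq\adv(\hat g)$ for all qualified $Q$ and unqualified $U$. By \eqref{eq:unequal}, both $b_i-b_j$ and $b_j$ are then at least $\adv(\hat g)$. Thus, in every case,
\begin{align*}
2\adv(\hat g)\leq b_i\leq\Psi(h)<3a/2.
\end{align*}
Now \eqref{eq:hat3} gives $2\rho>a/4$. Combining this with \eqref{eq:near} and \eqref{eq:hat2}, we get
\begin{align}\label{eq:strict}
\Psi(\hat g)<\mu a.
\end{align}
The function $\lambda_{\hat g}$ is non-negative and subadditive, so $\Psi(\hat g)\geq0$. In particular, $\mu>0$.

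\emph{Step 5: Realizing $\hat g$.} For a large integer $L$, let $q$ be the least power of $2$ with $q\geq L^2$. Take a uniformly random polynomial over $\mathbb{F}_q$ with $\lceil L\tau/\log q\rceil$ coefficients. Give terminal $l$ its values at $\lceil Lb_l/\log q\rceil$ points, using each point at most once. This source has entropy function $L\hat g+O(\log L)$.

Let $X$ be obtained by giving all terminals the same $\lceil c\log L\rceil$ additional independent bits. Each such bit adds $w(\gamma)-1$ to $\MI_\gamma$. By \eqref{eq:weight} and \eqref{eq:hat1}, a large enough constant $c$ ensures that
\begin{align*}
\MI_\gamma(X)\geq L\Gap(\hat g,\gamma)\geq\MI_\gamma\big((X')^L\big)
\end{align*}
for all $\gamma\in\Pi_n$. On the other hand, \eqref{eq:upper}, \eqref{eq:strict}, and \eqref{eq:oneway} show that for large $L$,
\begin{align*}
C_\Gamma(X)\leq\frac{L\Psi(\hat g)}{\mu}+O(\log L)<La\leq C_\Gamma\big((X')^L\big).
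\end{align*}
So 3) fails.

\section{Proofs of Corollaries~\ref{cor:positive}--\ref{cor:graph}}\label{app:corollaries}
In each proof, $u$ denotes the relevant function $u_{A,k}$.

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
Suppose that $S$ is as in the statement. The partition $\{S,S^\cc\}$ has $\MI_\gamma(X)=0$. It has $\Gap(u,\gamma)>0$ because $1\leq k<|A|$ and both parts meet $A$. So the capacity is zero.

Conversely, let $\MI_\gamma(X)=0<\Gap(u,\gamma)$. If every member of $\mathcal{F}$ either contained $A$ or avoided it, then $\Gap(u,\gamma)$ would be $0$. So some $S\in\mathcal{F}$ splits $A$. By Theorem~\ref{thm:known}, $H(X_S)+H(X_{S^\cc})=H(X)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
Here $u(S)=|S|$ on $\mathcal{B}$ and $u([1:n])=n-1$. So $\Gap(u,\gamma)=1$ for all $\gamma$, which gives the first equality.

Let $R$ be the minimum over partitions in \eqref{eq:dtc}. The ratio for $\mathcal{P}$ equals $\MI_\gamma(X)$ when $\gamma$ gives weight $1/(|\mathcal{P}|-1)$ to the complement of each part. Hence $\min_\gamma\MI_\gamma(X)\leq R$.

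For the reverse inequality we use a standard uncrossing argument (cf.~\cite{ChanZ10}). Choose $x\in\mathbb{R}^n$ minimizing $x([1:n])$ subject to
\begin{align*}
x(B)\geq H(X_B|X_{B^\cc})+R,\qquad\emptyset\neq B\subseteq[1:n].
\end{align*}
Every index lies in a tight set. Since $B\mapsto H(X_B|X_{B^\cc})$ is supermodular, the union of two intersecting tight sets is tight. The maximal tight sets therefore form a partition $\mathcal{P}$, and
\begin{align*}
x([1:n])=\sum_{B\in\mathcal{P}}H(X_B|X_{B^\cc})+|\mathcal{P}|R\leq H(X)+R.
\end{align*}
The inequality is the definition of $R$ if $|\mathcal{P}|\geq2$, and is trivial otherwise. Thus $x([1:n])=H(X)+R$. For $S\in\mathcal{B}$, the constraint for $S^\cc$ now reads $x(S)\leq H(X_S)$. Summing with weights $\gamma(S)$ gives $\MI_\gamma(X)\geq R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:han}]
Let $R$ be the stated value. Equal weights on all $k$-sets give $C_k(X)\leq R$. The function $j\mapsto H_j-jH_n/n$ is concave on $\{0,\dots,n\}$. The function $j\mapsto R(\min\{j,k\}-jk/n)$ agrees with it at $0$, $k$, and $n$, and is linear on each of the two intervals between these points. So the second function is at most the first. This says that $s_i=(H_n-kR)/n$ satisfies \eqref{eq:lp}, and Lemma~\ref{lem:lp} gives $C_k(X)\geq R$.
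\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
We have
\begin{align*}
2H(X_S)&=e(S)+\textstyle\sum_{i\in S}\deg(i),\\
2u(S)&=\min\{|S|,|S^\cc|\}+|S|.
\end{align*}
Modular terms do not affect gaps, so the ratio in \eqref{eq:capacity} equals
\begin{align*}
\frac{\sum_S\gamma(S)e(S)}{\sum_S\gamma(S)\min\{|S|,|S^\cc|\}}.
\end{align*}
This is at least the edge expansion. Equality holds for the partition of $[1:n]$ into an optimal set and its complement.
\end{proof}

\section{Proof of Theorem~\ref{thm:marginal}}\label{app:marginal}
Let $u=u_{A,k}$ on $[1:n']$, and let $\mathcal{V}$ be the finite set of vertices $v$ of $\Pi_{n'}$ with $\Gap(u,v)>0$. Put $D_v(X)=\MI_v(X)/\Gap(u,v)$. By Lemma~\ref{lem:lp},
\begin{align*}
C_{A,k}(X\otimes Z^L)=\min_{v\in\mathcal{V}}\big[D_v(X)+LD_v(Z)\big].
\end{align*}
Let $\mathcal{V}_Z$ be the set of minimizers of $D_v(Z)$ in $\mathcal{V}$. For large $L$, the difference in \eqref{eq:marginal} therefore equals
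\begin{align}\label{eq:Dmin}
D(X)=\min_{v\in\mathcal{V}_Z}D_v(X).
\end{align}

\emph{Proof of Part 1).} Let $d$ be a common denominator of the weights of $\gamma$, and list each $S\in\mathcal{F}$ exactly $d\gamma(S)$ times. This gives sets $S_1,\dots,S_m$ that cover every index exactly $d$ times. We have $m=d\,w(\gamma)>d$.

Say that terminal $i$ has \emph{type} $\{j:i\in S_j\}$, which is a $d$-subset of $[1:m]$. Add new terminals with assigned types until every $d$-subset of $[1:m]$ is the type of the same number $\nu\geq1$ of terminals. There are now $n'=\nu\binom md$ terminals. Let $T_j$ be the set of terminals whose type contains $j$. The sets $T_j$ are distinct, satisfy $T_j\cap[1:n]=S_j$, and have the common size
\begin{align*}
k=\nu\binom{m-1}{d-1}<n'.
\end{align*}
Weights on $T_1,\dots,T_m$ form a fractional partition exactly when every $d$ of them sum to $1$. Since $1\leq d<m$, this forces each weight to be $1/d$. Call this fractional partition $v^*$. It is the only point of a face of $\Pi_{n'}$, so it is a vertex. With $A=[1:n']$,
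\begin{align}\label{eq:vstar}
\Gap(u,v^*)=k(w(\gamma)-1),\quad\MI_{v^*}(X)=\MI_\gamma(X).
\end{align}

It remains to find $Z$ with $\mathcal{V}_Z=\{v^*\}$. Fix $j$. For a large prime power $q$, we can assign a vector of $\mathbb{F}_q^k$ to each terminal so that the vectors of $T_j$ have last coordinate zero, while those of every other $k$-set form a basis. Indeed, every other $k$-set has at most $k-1$ members in $T_j$. Its determinant is therefore a nonzero polynomial in the free coordinates, and the product of these polynomials does not vanish identically on a large enough field.

The rank function of these vectors is $u(S)-\one[S=T_j]$, because every $S\neq T_j$ contains, or is contained in, a $k$-set other than $T_j$. Applying one uniformly random linear form to all the vectors gives a source whose entropy function is $\log q$ times this rank function.

Let $Z$ be the product of these $m$ sources, for a common $q$, and two more. In the first, all terminals observe the same uniform element of $\mathbb{F}_q$. In the second, they observe the coordinates of a uniform vector of $\mathbb{F}_q^{n'}$ with sum zero. In units of $\log q$, these last two contribute $|S|+\one[\emptyset\neq S\neq[1:n']]$. Hence
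\begin{align*}
h_Z(S)=\big(m\,u(S)+|S|+\one[S\in\mathcal{R}]\big)\log q,
\end{align*}
where $\mathcal{R}$ consists of the nonempty proper subsets of $[1:n']$ other than $T_1,\dots,T_m$. It follows that
\begin{align*}
D_v(Z)=\left(m+\frac{\sum_{S\in\mathcal{R}}v(S)}{\Gap(u,v)}\right)\log q.
\end{align*}
The fraction vanishes only at $v=v^*$. So $\mathcal{V}_Z=\{v^*\}$, and \eqref{eq:Dmin} and \eqref{eq:vstar} prove part~1).

\emph{Proof of Part 2).} Every vertex $v$ is rational. Move the weight of each set $S$ to $S\cap[1:n]$, and let $\alpha$ be the total weight that lands on $[1:n]$. If $\alpha=1$, then $\MI_v(X)=0$ for all $X$. Otherwise the weights on $\mathcal{B}$, divided by $1-\alpha$, form a rational $\gamma\in\Pi_n$, and $\MI_v(X)=(1-\alpha)\MI_\gamma(X)$. With \eqref{eq:Dmin}, this proves the first claim.

Suppose that $D$ differs from $D_v$ for every $v\in\mathcal{V}_Z$. For each such $v$, choose a source $X^{(v)}$ with $D_v(X^{(v)})>D(X^{(v)})$, and let $X$ be the product of these sources. Each $D_v$ is additive and at least $D$. So $D_v(X)>\sum_{v'}D(X^{(v')})$ for every $v\in\mathcal{V}_Z$. Taking the minimum over $v$ shows that $D$ is not additive.

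\section{Proof of Theorem~\ref{thm:monotones}}\label{app:monotones}
\emph{Necessity.} Terminal $i$ can create an independent private bit, and it can delete one. These operations change $\Phi$ by $\pm\sum_{S\ni i}c_S$, so this sum is zero.

Given $\mathcal{U}$, let $X_i$ be a uniform bit, and let the other terminals hold perfect shares of it for $\mathcal{U}$~\cite{ItoSN87}. Publishing $X_i$ lowers the entropy of $S$ by $I(X_i;X_S)$. This is $1$ if $i\in S$ or $S\in\mathcal{U}$, and $0$ otherwise. So $\Phi$ decreases by $\sum_{S\in\mathcal{U}}c_S$. Deleting $X_i$ instead lowers the entropy of $S+i$ by $1-\one[S\in\mathcal{U}]$ for each $S\not\ni i$. So $\Phi$ decreases by $-\sum_{S\in\mathcal{U}}c_{S+i}$. Both decreases must be non-negative.

\emph{Sufficiency.} Let $\psi$ be a non-decreasing function on the subsets of $\{i\}^\cc$ with $\psi(\emptyset)=0$. For $y\geq0$, the family $\{S:\psi(S)>y\}$ is empty or an access structure. Integrating \eqref{eq:cone} over $y$ gives
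\begin{align}\label{eq:layer}
\sum_{S\not\ni i}c_S\psi(S)\geq0\geq\sum_{S\not\ni i}c_{S+i}\psi(S),
\end{align}
where $c_\emptyset=0$. We follow the value of $\Phi$ through a protocol.

Passing from $X_i$ to $V_i$ for all $i$ adds a modular function to the entropy function. By the first condition in \eqref{eq:cone}, this leaves $\Phi$ unchanged.

Conditioning on a message $M_t$ sent by terminal $i$ lowers $\Phi$ by $\sum_Sc_SI(V_S;M_t|M^{t-1})$. For $S\ni i$, the mutual information equals $H(M_t|M^{t-1})$, so these terms cancel. The remaining sum is non-negative by the first inequality in \eqref{eq:layer}.

Finally, replace $V_i$ by $Y_i$ for one terminal at a time, and let $\tilde V$ denote the current tuple. The $i$th replacement lowers $\Phi$ by
\begin{align*}
&\sum_{S\not\ni i}c_{S+i}H(V_i|Y_i,\tilde V_S,M)\\
&\qquad=-\sum_{S\not\ni i}c_{S+i}I(V_i;\tilde V_S|Y_i,M),
\end{align*}
where the equality uses the first condition in \eqref{eq:cone}. This is non-negative by the second inequality in \eqref{eq:layer}. Hence $\Phi$ is a secrecy monotone.

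\end{document}
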